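Claude

*Autonomous unpublished manuscript*

MATHEMATICS

# Criteria for Reducing Degenerate Inequality Constraints to Regular and *p*-Regular Form

**Abstract**—We determine when the feasible set of a smooth nonlinear program is, near a given point, the projection of a *p*-regular system of inequalities, with auxiliary variables bounded linearly by the distance to that point. The criterion applies to arbitrary closed sets and shows that *p* = 2 suffices whenever some *p* does. For analytic constraints it becomes an interior cone condition. For convex sets with interior it says that the tangent cone is semialgebraic. We also characterize reducibility to inequalities satisfying the Mangasarian–Fromovitz condition. If the new system may contain equations, the existence of a Mangasarian–Fromovitz reformulation is undecidable, even for polynomial constraints.

We study the problem

$$\text{minimize } f(x),\qquad x\in S=\{x\in\mathbb R^n\mid g(x)\le 0\},\tag{1}$$

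where $n\ge2$, near a feasible point $x^*=0$. Every closed set is the solution set of one $C^\infty$ inequality, so $S$ is an arbitrary closed set unless stated otherwise.

The theory of $p$-regularity [1–4] gives multiplier rules for degenerate constraints whose leading Taylor terms are regular. Brezhneva and Tret'yakov [1] proposed to treat the general case by first passing to equivalent constraints of a special form. We ask which feasible sets can be given a $p$-regular form by any change of constraints, auxiliary variables included.

The closest results known to us are of two kinds. Lu [5] showed that the constant rank condition is sufficient for a Mangasarian–Fromovitz reformulation. Levin, Kileel, and Boumal [6] characterized the parametrizations by smooth manifolds that preserve stationary points; these exist only where the tangent cone is a subspace. Here we obtain necessary and sufficient conditions for the existence of a reformulation by inequalities (Theorems 1 and 4). In two basic cases they read as follows, where $T$ is the Bouligand tangent cone to $S$ at $0$.

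| Feasible set | Mangasarian–Fromovitz form | 2-regular form |
|---|---|---|
| convex, with interior | $T$ polyhedral | $T$ semialgebraic |
| analytic constraints | $S$ Clarke regular at $0$, $T$ polyhedral with interior | cone condition |

All results are local, and we do not estimate the number of auxiliary variables.

## 1. CRITERION FOR REDUCTION TO THE 2-REGULAR FORM

Sets and inclusions are considered near the origin. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the maximum norm, and $c,C$ for positive constants. For $z=(x,w)$ put $\pi z=x$, and put $\pi^*v=(v,0)$. MFCQ stands for the Mangasarian–Fromovitz constraint qualification.

**Definition 1.** A finite system $G(z)\le0$ with $G(0)=0$ and solution set $Z$ is a *lifting* of $S$ if

- $\pi z\in S$ for all small $z\in Z$;
- every small $x\in S$ equals $\pi z$ for some $z\in Z$ with $|z|\le C|x|$.

For every $f$, the origin is then a local minimizer on $S$ exactly when it is one on $Z$. The linear bound ensures that $\pi$ maps the tangent cone of $Z$ onto $T$, so no first-order information is lost.

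**Definition 2.** Let $p\ge2$ and $G\in C^p$. Suppose that $G_i(z)=P_i(z)+o(|z|^{p_i})$, where $P_i$ is a form of degree $p_i\in\{1,\dots,p\}$, and put $H=\{\zeta\mid P(\zeta)\le0\}$. The system is *$p$-regular* if for every nonzero $\zeta\in H$ there is $\eta$ with

$$\langle P_i'(\zeta),\eta\rangle<0\quad\text{whenever }P_i(\zeta)=0.\tag{2}$$

A system is *regular* if $G\in C^1$ and MFCQ holds at the origin.

For $p=2$ this is [1, Definition 4], applied to nonzero directions.

A vector $v$ is *normal* to a closed set $E$ at $x\in E$ if $\langle v,y-x\rangle\le o(|y-x|)$ for $y\in E$. Let $N_E(h)$ be the set of limits of normals at points $x_k\in E$ such that $x_k/t_k\to h$ for some $t_k\downarrow0$. This is the directional normal cone of [7], and $N_E(0)$ is the usual limiting normal cone.

**Definition 3.** The set $E$ is *asymptotically semialgebraic* if $\mathbb R^n$ has a finite partition into semialgebraic $C^1$ submanifolds $\Sigma$, called strata, such that $N_E(h)\perp T_h\Sigma$ for $h\in\Sigma$.

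The cone $N_E(h)$ is constant along an open ray, and some interval of that ray lies in one stratum. Hence such a set satisfies

$$\langle v,h\rangle=0,\qquad v\in N_E(h),\tag{3}$$

which is the semismoothness property of [8].

**Definition 4.** A *Lipschitz epigraph* with direction $\xi$ is a set $\{\varphi\le0\}$, where $\varphi$ is Lipschitz, $\varphi(0)=0$, and $\varphi(x+s\xi)=\varphi(x)-s$ for all $x,s$. It is *elementary* if it is asymptotically semialgebraic.

If $\varphi'(x)$ exists, it is normal to the epigraph at $x+\varphi(x)\xi$, and $\langle\varphi'(x),\xi\rangle=-1$. A closed set with $0$ on its boundary is a Lipschitz epigraph if it is stable under addition of a convex cone with interior.

**Theorem 1.** *For a closed set $S\ni0$, the following are equivalent.*

*(a) $S$ has a $p$-regular lifting for some $p$.*

*(b) $S$ has a 2-regular lifting.*

*(c) Every unit vector has an open conic neighborhood $V$ in which $S$ coincides, near the origin, with a finite (possibly empty) union of elementary sets.*

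We need four lemmas.

**Lemma 1.** *Let $F_1,\dots,F_r$ be semialgebraic $C^1$ maps from semialgebraic manifolds to $\mathbb R^n$. Suppose that, whenever $v\in N_E(h)$, there are $j$ and $a$ with $h=F_j(a)$ and $v\perp\operatorname{Im}F_j'(a)$. Then $E$ is asymptotically semialgebraic.*

*Proof.* The domains and $\mathbb R^n$ have finite partitions into semialgebraic manifolds such that each piece of a domain is mapped submersively to a piece $\Sigma$ of $\mathbb R^n$ [9, Section 4]. Then $T_h\Sigma\subset\operatorname{Im}F_j'(a)$. ∎

**Lemma 2.** *If $E=\{\varphi\le0\}$ is elementary, then $\varphi(ty)/t$ converges locally uniformly, as $t\downarrow0$, to a semialgebraic function $\psi(y)$.*

*Proof.* Let $D$ be a proper algebraic set containing all strata of dimension less than $n$. If $s$ is a cluster value of $\varphi(ty)/t$, then a limit of gradients of $\varphi$ is a nonzero element of $N_E(y+s\xi)$. Hence $y+s\xi\in D$.

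The cluster values form an interval, and for a dense set of $y$ the line $y+\mathbb R\xi$ meets $D$ in finitely many points. The limit therefore exists on a dense set. By the common Lipschitz bound it exists everywhere, locally uniformly.

Since $\{\psi=0\}\subset D$, the set $\{\psi\le0\}$ is the closure of a union of components of $\mathbb R^n\setminus D$. Thus this epigraph, and hence $\psi$, is semialgebraic. ∎

A Nash map is an analytic semialgebraic map. We use two classical results.

**(H)** (Hironaka [10].) For finitely many nonzero polynomials on $\mathbb R^d$, there is a proper surjective Nash map $\sigma$ from a $d$-dimensional Nash manifold to $\mathbb R^d$ with the following property. In suitable Nash coordinates $y$ centered at any given point, each polynomial pulls back to a monomial times a nonvanishing function.

**(AM)** (Artin–Mazur; see [11, Section 8.4].) The components of a Nash germ are among those of a germ $\eta(v)$ satisfying a polynomial system $A(v,\eta)=0$ with $\partial_\eta A$ invertible.

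**Lemma 3.** *Let $\Gamma\subset\mathbb R^d$ be compact and semialgebraic, and let finitely many semialgebraic $C^1$ submanifolds $\Sigma$ be given. There is a polynomial map $q$ of degree at most two such that $M=\{q=0\}$ is compact, $q'$ is onto on $M$, and the projection $\Pi$ to the first $d$ coordinates satisfies*

$$\Pi M=\Gamma,\qquad \Pi(T_uM)\subset T_{\Pi u}\Sigma\quad\text{whenever }u\in M,\ \Pi u\in\Sigma.\tag{4}$$

*Proof.* Apply (H) to the polynomials describing $\Gamma$ and the manifolds $\Sigma$. In each chart, membership of $\sigma(y)$ in these sets depends only on the sign vector $\epsilon\in\{0,\pm1\}^d$ of $y$. For each sign vector giving points of $\Gamma$, put

$$\rho(v)=\sigma(\epsilon_1v_1^2,\dots,\epsilon_dv_d^2).$$

This germ maps into $\Gamma$, because $\Gamma$ is closed. Its $i$th partial derivative vanishes if $v_i=0$. Otherwise it is tangent to every $\Sigma$ containing $\rho(v)$.

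Apply (AM) to $\rho$ and add the equation $|v|^2+|\eta-\eta(0)|^2+s^2=\delta^2$, with $s$ a new variable and $\delta$ small. We get a polynomial system of full rank with a compact $d$-dimensional solution set. It projects onto the image under $\rho$ of a neighborhood of $0$, and it has the tangency property in (4). Since $\sigma^{-1}(\Gamma)$ is compact, finitely many such systems $A_1,\dots,A_J$ cover $\Gamma$.

Add variables constrained to be zero, so that all the systems have the same size. Join them by the equations $\prod_j(\tau-j)=0$ and $\sum_jL_j(\tau)A_j=0$, where the $L_j$ are the Lagrange interpolation polynomials for the nodes $1,\dots,J$. Finally, introduce variables for monomials by successive equations $u_i=u_ju_k$. This lowers the degree to two and preserves full rank. If $\Gamma$ is empty, take $q\equiv1$. ∎

Call a map $R$ *flat* if $R(0)=0$, $R$ is $C^2$ outside the origin, and $R^{(k)}(z)=o(|z|^{1-k})$ for $k=0,1,2$. A flat map is $C^1$. Its product with a linear function is $C^2$, with zero derivatives of orders one and two at the origin.

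The next lemma is what allows $S$ to be arbitrary. It encodes any family of small affine perturbations in one flat map. The use of a Cantor set of critical points follows Whitney [12] and Kaufman [13].

**Lemma 4.** *Let $r_i=4^{-i}$ and $0<\varepsilon_i\to0$. For all large $i$, let $\mathcal A_i$ be a nonempty compact set of affine maps $\mathbb R^N\to\mathbb R^Q$ with $|A(z)|\le\varepsilon_ir_i$ for $|z|\le r_i$. There is a flat map $R(z,w)$ such that:*

*(i) for every small $(z,w)\ne0$ there are $i$ and $A\in\mathcal A_i$ with $|z|\le r_i$ and $R(z,w)\ge A(z)$ componentwise;*

*(ii) for every $A\in\mathcal A_i$ there is $w$ with $|w|\le5r_i$ and $R(z,w)=A(z)$ for $|z|\le r_i/2$.*

*Proof.* Write $A(z)=\varepsilon_ir_i\theta(z/r_i)$, and identify the affine map $\theta$ with its coefficient vector in $[-1,1]^D$, $D=Q(N+1)$.

Interlacing digits maps the product of five middle-third Cantor sets onto an interval. Since $2^5>3^3$, this map is Hölder with exponent three. Taking products and rescaling, we obtain a compact set $K$ in the unit ball of $\mathbb R^{5D}$ and a surjection $\gamma:K\to[-1,1]^D$ with the same property. Whitney's extension theorem [14, Chapter VI], with zero first and second derivatives on $K$, extends $\gamma$ to a $C^{2,1}$ map satisfying

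$$|\gamma(u)-\gamma(\bar u)|\le C|u-\bar u|^3,\qquad \bar u\in K.$$

Let $K_i\subset K$ be the preimage of the coefficient set of $\mathcal A_i$, and let $\Delta_i$ be the regularized distance to $K_i$ [14, Chapter VI]. It is comparable to the distance, and $\Delta_i^3$ has bounded $C^2$ norm on $|u|\le2$. The constants do not depend on $i$. Choose $w_i$ with $|w_i|=4r_i$, and put

$$R_i(z,w)=\varepsilon_ir_i\big[\gamma(u)(z/r_i)+C\Delta_i(u)^3(1,\dots,1)\big],\qquad u=(w-w_i)/r_i.$$

Take $C$ large. For $|z|\le r_i$, the vector $R_i(z,w)$ then dominates $A(z)$, where $A\in\mathcal A_i$ is encoded by a point of $K_i$ nearest to $u$. Equality holds if $u\in K_i$.

The regions $\{|z|<r_i,\ |u|<2\}$ are disjoint. Let $\chi_i$ be rescaled copies of one cutoff function with values in $[0,1]$, supported in these regions and equal to one for $|z|\le r_i/2$, $|u|\le1$. Let $\beta\ge0$ be smooth, equal to one on $[1/4,7]$, and supported in $[1/8,8]$. Put

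$$\omega=\sum_i\varepsilon_ir_i\,\beta\big(|(z,w)|/r_i\big),\qquad R=\sum_i\chi_iR_i+\Big(1-\sum_i\chi_i\Big)\omega\,(1,\dots,1).$$

This map is flat and satisfies (ii). In the $i$th region $\omega\ge\varepsilon_ir_i$, which gives (i). Elsewhere (i) holds with any $i$ for which $r_i/4\le|(z,w)|\le r_i$. ∎

Suppose that $\varrho(0)=0$ and that $\varrho$ has Lipschitz constant $\varepsilon_i\to0$, in the maximum norm, on $|z|\le r_i$. Apply Lemma 4 to the maps with components $\varrho(a)\pm\varepsilon_i(z-a)_\nu$, $|a|\le r_i$. We get a flat map $R$ with

$$\max_\nu R_\nu(z,w)\ge\varrho(z),\quad\text{with equality for some }|w|\le40|z|.\tag{5}$$

## 2. CONSTRUCTION OF THE LIFTING AND PROOF OF THE CRITERION

The implication (b) ⇒ (a) is immediate.

*Proof of* (a) ⇒ (c). Fix a unit vector $h$. Let $F$ be the compact set of $\zeta\in H$ with $\pi\zeta=h$ and $|\zeta|\le C$, where $C$ is the constant of Definition 1. We attach an elementary set to each $\zeta\in F$.

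Choose a unit vector $\eta$ satisfying (2) with $\pi\eta\notin\mathbb Rh$. Let $K$ be a closed round cone about $\eta$, so narrow that all its nonzero elements satisfy these two conditions. The functions $t^{-p_i}G_i(t\,\cdot)$ converge to $P_i$ locally in $C^1$. Hence there is $\theta>0$ such that

$$z+d\in Z\quad\text{for } d\in K,\ |d|\le\theta|z|,\tag{6}$$

whenever $z\in Z$ is small and its direction is close to that of $\zeta$.

Let $W$ be the cone over the disk of small radius $\delta$ centered at $\zeta$ and orthogonal to $\zeta$. MFCQ holds for the joint description of $H\cap W$ at its nonzero points. Indeed, if $z\in H$ lies on the rim of the disk, every active form satisfies $P_i'(z)(\zeta-z)=O(\delta^2)$. Thus $\zeta-z+\delta\eta/2$ strictly decreases the active forms and points into the interior of $W$.

Let $Z_W$ be the intersection of $Z\cap W$ with a small closed ball, and put $E=\pi(Z_W+K)$. For $z\in W$ and $d\in K$ we have

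$$\operatorname{dist}(\pi d,\mathbb Rh)\ge c|d|,\qquad \operatorname{dist}(\pi z,\mathbb Rh)\le C\delta|z|,\qquad|\pi z|\ge c|z|.$$

For small $\delta$ it follows that

$$|z|+|d|\le C|\pi(z+d)|.\tag{7}$$

It also follows that $|d|\le\theta|z|$ when $\pi(z+d)$ lies in a sufficiently thin conic neighborhood $V$ of $h$. By (6), $E\cap V\subset S$. The set $E$ is closed and stable under addition of $\pi K$. By (7), it contains no point $-s\pi\eta$ with $s>0$. Thus $E$ is a Lipschitz epigraph.

Let $v\in N_E(h')$ be the limit of normals $v_k$ at $\pi(z_k+d_k)$. By (7), we may assume that $z_k/t_k\to\bar z\in H\cap W$ and $d_k/t_k\to\bar d\in K$. The vector $\pi^*v_k$ is normal to $Z_W$ at $z_k$ and to $K$ at $d_k$. Hence $\pi^*v$ is normal to $K$ at $\bar d$.

If $\bar z\ne0$, MFCQ bounds the multipliers of the rescaled constraints. Therefore $\pi^*v$ is a nonnegative combination of the active gradients of $H\cap W$ at $\bar z$, and so is normal to that set. Partition $H\cap W$ and $K$ into semialgebraic manifolds, with $\{0\}$ a separate piece. Lemma 1, applied to $(z,d)\mapsto\pi(z+d)$ on their products, shows that $E$ is elementary.

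The interiors of finitely many cones $W$ cover $F$. If $x\in S$, $x\to0$, and $x/|x|\to h$, then the points $z/|x|$ given by Definition 1 cluster in $F$. For thin $V$, the corresponding sets $E$ therefore cover $S\cap V$ near the origin. ∎

*Proof of* (c) ⇒ (b).

*Step 1: a family of polytopes.* By compactness of the sphere, there are elementary sets $E_j=\{\varphi_j\le0\}$ with directions $\xi_j$, unit vectors $h_j$, and numbers $\delta_j>0$, $j=1,\dots,J$, such that for small $t>0$:

- if $ty\in E_j$ and $\|y-h_j\|\le2\delta_j$, then $ty\in S$;
- every $x\in S$ with $|x|=t$ lies in some $E_j$ with $\|x/t-h_j\|\le\delta_j/4$.

Let $\psi_j$ be given by Lemma 2, and put

$$\Gamma_j=\{y+\psi_j(y)\xi_j\mid\psi_j(y)\le0,\ \|y-h_j\|\le\delta_j/2\}.$$

Then $\psi_j=0$ on $\Gamma_j$. Let $e_j$ be the standard basis of $\mathbb R^J$. Apply Lemma 3 to $\bigcup_j\Gamma_j\times\{e_j\}$ and the manifolds $\Sigma\times\{e_j\}$, where $\Sigma$ runs over the strata for $E_j$. This gives $q$ and $M$. Write the variables as $u=(a,e^1,\dots,e^J,\dots)$.

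Choose linear forms $\ell_{j\alpha}$, equally many for each $j$, such that

$$\ell_{j\alpha}(\xi_j)=-1,\qquad\varphi_j(x)-\varphi_j(x')\le\max_\alpha\ell_{j\alpha}(x-x').\tag{8}$$

Let $B(y,u)$ be the vector of all the polynomials

$$\sum_je^j\ell_{j\alpha}(y-a),\qquad\sum_je^j\big(\pm(y-h_j)_i-\delta_j\big).$$

They have degree at most two and are affine in $y$. For every $u\in M$ the system $B(\cdot,u)<0$ is solvable: move the point $y$ that generates $a\in\Gamma_j$ slightly along $\xi_j$. By compactness, for all $u$ near $M$ there is a bounded $y^\circ$ with $B(y^\circ,u)\le-c$.

*Step 2: the remainder.* On the cone $\{(tu,t)\mid u\in M,\ t>0\}$ put $\varrho(tu,t)=\varphi_j(ta)$, where $j$ is determined by $u$. This is $o(t)$ uniformly, by Lemma 2.

As $t\to0$ and $u\to\bar u$, every limit of Clarke subgradients of $\varphi_j$ at $ta$ lies in the convex hull of $N_{E_j}(\bar a)$. By (3) and (4), it annihilates both $\bar a$ and the $a$-components of vectors tangent to $M$ at $\bar u$. Thus the local Lipschitz constant of $\varrho$ on the cone tends to zero uniformly with $t$.

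Let $\mathrm{pr}$ be a smooth retraction of a neighborhood of $M$ onto $M$. Let $\chi$ be a cutoff function supported in that neighborhood and equal to one on $M$. Extend $\varrho$ by $\chi(u)\varrho(t\,\mathrm{pr}(u),t)$ for $t>0$, and by zero for $t\le0$. The Lipschitz constants of the extension on shrinking balls tend to zero. Hence (5) provides flat functions $R_\nu(U,t,w)$, where $U$ is the variable standing for $tu$.

*Step 3: the system.* Fix $\rho$ such that $|y|^2+|u|^2<\rho^2$ whenever $u\in M$ and $\|y-h_j\|\le\delta_j$ for some $j$. In the variables $(x,U,t,w)$ impose, for all indices and signs,

$$\begin{gathered}t^2B_k(x/t,U/t)\pm Lt^2q_i(U/t)+tR_\nu(U,t,w)\le0,\\ \pm Lt^2q_i(U/t)\le t^2,\qquad|x|^2+|U|^2\le\rho^2t^2,\\ |w|^2\le40^2(\rho+1)^2t^2,\qquad-t\le0.\end{gathered}\tag{9}$$

The last constraint is linear. Each of the others is a quadratic form plus a $C^2$ term of higher order. The only solution with $t=0$ is the origin.

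For $t>0$ put $y=x/t$ and $u=U/t$. Take $L$ large. Then $\|q(u)\|\le1/L$ forces $u$ to be near $M$, where $\operatorname{dist}(u,M)\le C\|q(u)\|$ with $C$ independent of $L$.

*Step 4: (9) is a lifting.* By (5), a small solution satisfies

$$B_k(y,u)+\varrho(tu,t)/t+L\|q(u)\|\le0.$$

The first two terms are uniformly Lipschitz in $u$. For large $L$, a nearest point $u'\in M$ therefore satisfies $B_k(y,u')+\varphi_j(ta')/t\le0$ for all $k$. This gives $\|y-h_j\|\le2\delta_j$ and, by (8), $\varphi_j(x)\le0$. Hence $x\in S$.

Conversely, let $x\in S$ be small and nonzero. Put $t=|x|$ and $y=x/t$, and choose $j$ as in Step 1. Since $\psi_j(y)\le o(1)$, the point $a=y+\psi_j(y)\xi_j$ lies in $\Gamma_j$. Moreover,

$$\ell_{j\alpha}(y-a)+\varphi_j(ta)/t=\varphi_j(x)/t\le0.$$

The remaining components of $B$ are at most $-3\delta_j/4$. Choose $u\in M$ above $(a,e_j)$ and $w$ giving equality in (5). We obtain a solution of (9) of norm at most $C|x|$.

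*Step 5: (9) is 2-regular.* The leading forms are obtained by deleting $tR_\nu$. At a nonzero point of $H$ we may take $t=1$. For large $L$ the constraint containing $|x|^2+|U|^2$ is inactive there.

Choose $d$ with $q'(u)d=-q(u)$ and $|d|\le C/L$. Consider the direction $(y^\circ-y,d,0,-w)$. An active constraint $B_k\pm Lq_i\le0$ has derivative

$$B_k(y^\circ,u)+\partial_uB_k(y,u)d\le-c+C/L<0.$$

An active constraint $\pm Lq_i\le1$ has derivative $-1$. The constraint on $w$, if active, has derivative $-2|w|^2<0$. This proves (2). ∎

## 3. OPTIMALITY CONDITIONS WITH *p* = 2

Under condition (c), the 2-factor rule of [1, Theorem 2] can be applied to the lifting. It then describes first-order stationarity in (1) exactly.

**Theorem 2.** *Let $G$ be a 2-regular lifting of $S$, and let $f$ be differentiable at $0$. Then $T=\pi H$. The inequality $\langle f'(0),h\rangle\ge0$ holds on $T$, as it does at every local minimizer, if and only if each nonzero $\zeta\in H$ satisfies either $\langle f'(0),\pi\zeta\rangle>0$ or*

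$$\pi^*f'(0)+\sum_{p_i=1}\lambda_iG_i'(0)+\sum_{p_i=2}\lambda_iG_i''(0)\zeta=0\tag{10}$$

*for some $\lambda\ge0$ with $\lambda_iP_i(\zeta)=0$.*

*Proof.* The tangent cone of $Z$ lies in $H$. By (2), every nonzero point of $H$ is a limit of points where $P<0$, and rays through such points are feasible near $0$. So the tangent cone is $H$, and $T=\pi H$.

Suppose that $\pi^*f'(0)$ is nonnegative on $H$ and vanishes at $\zeta$. Then $\zeta$ minimizes it on $H$, and (10) is the Karush–Kuhn–Tucker condition, valid by (2). Conversely, multiplying (10) by $\zeta$ gives $\langle f'(0),\pi\zeta\rangle=0$. ∎

The following example shows that auxiliary variables cannot be omitted from Theorem 1.

**Example 1.** Let $S=\{x\in\mathbb R^4\mid x_1^2+x_2^2\le x_3^2,\ x_3\ge0\}$ and $h=(0,0,0,1)$. A $p$-regular description in the variables $x$ alone would satisfy MFCQ at $th$ for small $t>0$. The tangent cone there would be polyhedral, whereas it equals $S$. So no such description exists for any $p$.

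Now add variables $w_1,w_2,s,t$ and impose, for $\epsilon_1,\epsilon_2=\pm1$,

$$\epsilon_1(tx_1-sw_1)+\epsilon_2(tx_2-sw_2)\le t(x_3-s),$$
$$|w|^2\le t^2,\qquad|x|^2\le t^2,\qquad0\le s\le t.$$

Solutions project into $S$ by the triangle inequality. A point of $S$ is lifted by $t=|x|$, $s=x_3$, $w=t(x_1,x_2)/x_3$, with $w=0$ if $x_3=0$. For (2), move $(x,s)$ toward $x=(w/4,t/2,0)$, $s=t/4$, and shrink $w$ slightly.

Let $f(x)=x_3-x_1\cos\theta-x_2\sin\theta+|x|^2$. The origin is its minimizer on $S$, but the 2-factor rule for the original constraints fails along $h$. In the lifting, take $\zeta$ with $x=h$, $w=(\cos\theta,\sin\theta)$, $s=0$, $t=1$. Then (10) holds with

$$\lambda_{\epsilon_1\epsilon_2}=\tfrac14(1+\epsilon_1\cos\theta)(1+\epsilon_2\sin\theta)$$

and all other multipliers zero.

## 4. CONVEX AND ANALYTIC CASES

A set is *semianalytic* at $0$ if, near $0$, it is a finite Boolean combination of analytic inequalities. Let $\mathbb B$ be the closed unit ball.

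**Definition 5.** The set $S$ satisfies the *cone condition* if there is $c>0$ such that every small $x\in S$ admits $\xi\in\mathbb B$ with

$$x+s(\xi+c\mathbb B)\subset S,\qquad0\le s\le c|x|.$$

The next lemma is a real counterpart of the description of limits of tangent spaces by Lê and Teissier [15]. For the tangent cone alone, semialgebraicity follows from [16].

**Lemma 5.** *A closed semianalytic set $E$ is asymptotically semialgebraic.*

*Proof.* In the ring of analytic germs, apply Hironaka's theorem [10] to the product of the maximal ideal and the nonzero germs describing $E$. It gives a projective birational morphism from a regular scheme on which this ideal is locally generated by a monomial in regular parameters $y$. On real points we get a proper analytic map $\sigma$ onto a neighborhood of $0$.

Cover $\sigma^{-1}(0)$ by finitely many small coordinate cubes. In each of them, membership of $\sigma(y)$ in $E$ depends only on the signs of the $y_j$, and $\sigma(y)=y^aU(y)$ with $U$ nowhere zero. If $a_i>0$, then $\{y_i=0\}$ lies in the fiber over $0$, which is an algebraic variety of dimension $n-1$ over $\mathbb R$. On it, $U$ and the remaining coordinates are rational functions. Hence $U$ is a Nash function of those coordinates there.

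Let $v\in N_E(h)$, $h\ne0$, be the limit of normals $v_k$ at $\sigma(y^k)$. We may assume that $y^k\to\bar y$ in one cube. Then $\bar y_i=0$ for some $i$ with $a_i>0$, and $h\in\mathbb RU(\bar y)$. Multiplying a coordinate by a number close to one preserves membership in $E$. Therefore

$$v_k\perp a_jU(y^k)+y_j^k\,\partial_jU(y^k)\quad\text{for all }j.$$

In the limit, the case $j=i$ gives $v\perp U(\bar y)$. It follows that $v\perp\partial_jU(\bar y)$ whenever $\bar y_j\ne0$. Now apply Lemma 1 to the maps $(s,y)\mapsto sU(y)$ on the sets of constant sign in $\{y^a=0\}$, together with the zero map. ∎

**Theorem 3.** *A closed convex set with interior has a 2-regular lifting if and only if $T$ is semialgebraic. A closed semianalytic set, in particular the feasible set of* (1) *with analytic $g$, has a 2-regular lifting if and only if it satisfies the cone condition.*

*Proof.* In the convex case, necessity follows from $T=\pi H$. For sufficiency, assume that $0$ is a boundary point, the other case being trivial. Then $S$ is a Lipschitz epigraph near $0$. For $y\in\mathbb R_+S$, pass to the limit in $\langle v_k,t_ky-x_k\rangle\le0$. This gives

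$$\langle v,y-h\rangle\le0,\qquad v\in N_S(h),\ y\in T.\tag{11}$$

So $N_S(h)$ is orthogonal to every submanifold of $T$ through $h$. Hence $S$ is elementary, and Theorem 1 applies.

Condition (c) of Theorem 1 implies the cone condition, by compactness of the sphere. Conversely, let $S$ be semianalytic and satisfy the cone condition, and fix a unit vector $h$. Choose finitely many closed balls $D_j$ of positive radius, disjoint from $\mathbb Rh$, such that every ball $\xi+c\mathbb B$ with $\xi\in\mathbb B$ contains one of them.

Choose an open round cone $V$ about $h$ so thin that, for each $j$:

- if $x$ and $x+s\xi$ lie in $V$, with $\xi\in D_j$ and $s\ge0$, then $s\le c|x|$;
- some linear form is positive on $\overline V\setminus\{0\}$ and negative on $D_j$.

Let $X_0$ be the intersection of $V\setminus S$ with a small open ball. If $0\notin\overline{X_0}$, two opposite half-spaces verify (c). Otherwise, for each $j$ choose independent vectors $\xi_1,\dots,\xi_n\in D_j$ successively, and put $X_i=X_{i-1}-\mathbb R_+\xi_i$.

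By the second property of $V$, every representation $x=x'-\sum s_i\xi_i$ with $x'\in X_0$ and $s_i\ge0$ satisfies $|x'|+\sum s_i\le C|x|$. Thus the germ of $X_i$ depends only on that of $X_{i-1}$.

Choose $\xi_i$ so that no nonzero germ in the description of $X_{i-1}$ vanishes identically on $\mathbb R\xi_i$. By the Weierstrass preparation theorem, these germs may be replaced by polynomials in the coordinate along $\xi_i$ with analytic coefficients. The Tarski–Seidenberg theorem eliminates the parameter $s_i$, so $X_i$ is semianalytic.

The set $E_j=\mathbb R^n\setminus X_n$ is closed, has $0$ on its boundary, and is stable under addition of the cone spanned by the $\xi_i$. By Lemma 5 it is elementary. Clearly $E_j\cap V\subset S$. By the first property of $V$, a small point $x\in S\cap V$ belongs to $E_j$ if $D_j$ lies in the ball $\xi+c\mathbb B$ attached to $x$. This proves (c). ∎

In [1, Example 1], the origin is not isolated and the tangent cone lies in a plane, so the cone condition fails. That set has no $p$-regular lifting for any $p$. The need for a weaker notion there, such as the tangent 2-regularity of [1], is therefore a property of the set itself.

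## 5. REGULAR CASE WITH *p* = 1

We now determine when the degeneracy can be removed completely. Polyhedral cones are convex, and $T^\circ$ is the polar of $T$.

**Theorem 4.** *A closed set $S\ni0$ has a regular lifting if and only if $T$ is a polyhedral cone with interior and*

$$N_S(h)\subset T^\circ\cap h^\perp\quad\text{for all }h.\tag{12}$$

*Proof.* For a regular lifting, $T=\pi\{\zeta\mid G'(0)\zeta\le0\}$, which is polyhedral with interior. Let $v\in N_S(h)$. Lift the points $x_k$ to $z_k$ with $z_k/t_k\to\zeta$, passing to a subsequence. By MFCQ, the normals $\pi^*v_k$ have bounded multipliers. Hence $\pi^*v=\sum\mu_iG_i'(0)$ with $\mu_i\ge0$ and $\mu_iG_i'(0)\zeta=0$. This proves (12).

Conversely, assume the stated conditions. If $T=\mathbb R^n$, then $N_S(0)=\{0\}$, so $0$ is an interior point and no constraints are needed. Otherwise choose $\xi\in\operatorname{int}T$ and write

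$$T=\{m\le0\},\qquad m=\max_\alpha\ell_\alpha,\qquad\ell_\alpha(\xi)=-1,$$

with finitely many linear forms $\ell_\alpha$. By (12), $\xi$ is interior to the Clarke tangent cone $N_S(0)^\circ$. By Rockafellar's theorem [17], $S$ is then a Lipschitz epigraph $\{\varphi\le0\}$ with direction $\xi$.

Let $|x|\le r$ and $r\to0$. Where $\varphi'(x)$ exists, apply (12) at the points $x+\varphi(x)\xi$. For suitable convex weights $\mu_\alpha$ we get

$$\varphi'(x)=\sum\mu_\alpha\ell_\alpha+o(1),\qquad\langle\varphi'(x),x\rangle=\varphi(x)+o(r).$$

The first relation implies $\varphi\le m+o(r)$. Since $x+\varphi(x)\xi\in S$, we also have $m-\varphi\le o(r)$. Consequently there is $0<\varepsilon=\varepsilon(r)\to0$ such that

$$|\varphi-m|\le\varepsilon^2r,\qquad\Big|\varphi'-\sum\mu_\alpha\ell_\alpha\Big|\le\varepsilon,\qquad\sum\mu_\alpha(m-\ell_\alpha)\le\varepsilon^2r.\tag{13}$$

For $|a|\le r$ put

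$$\beta_\alpha=\varphi(a)-m(a)+\min\{m(a)-\ell_\alpha(a),\ \varepsilon r\}.$$

We claim that, for $|x|\le r$,

$$\varphi(x)\le\max_\alpha\big(\ell_\alpha(x)+\beta_\alpha\big)+C\varepsilon\|x-a\|,\tag{14}$$

with equality at $x=a$. Let $I=\{\alpha\mid m(a)-\ell_\alpha(a)\le\varepsilon r\}$. We have $\ell_\alpha(a)+\beta_\alpha\le\varphi(a)$, with equality for $\alpha\in I$. This proves the assertion about $x=a$.

If $|x-a|\le c\varepsilon r$ with $c$ small, then $m(x)-\ell_\alpha(x)\ge\varepsilon r/2$ for $\alpha\notin I$. By (13), these indices have total weight at most $2\varepsilon$. Thus, on this ball, $\varphi'$ is within $C\varepsilon$ of the convex hull of the $\ell_\alpha$, $\alpha\in I$. The mean value inequality gives (14).

If $|x-a|>c\varepsilon r$, then (14) follows, for large $C$, from $\varphi\le m+\varepsilon^2r$ and $\beta_\alpha\ge-\varepsilon^2r$.

For $r=r_i$, apply Lemma 4 to the affine maps with components $\beta_\alpha\pm C\varepsilon(x-a)_\nu$, $|a|\le r$. Their size is $O(\varepsilon r)$. Put

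$$G_{\alpha\nu\pm}(x,w)=\ell_\alpha(x)+R_{\alpha\nu\pm}(x,w).$$

By (14), the maximum of these functions is at least $\varphi(x)$, with equality for some $|w|\le40|x|$. So they form a lifting. It is $C^1$, and the direction $(\xi,0)$ verifies MFCQ. ∎

Clarke regularity at $0$ means that $N_S(0)=T^\circ$. Relations (11) and (3), together with Lemma 5, give the following consequence.

**Corollary 1.** *A closed convex set with interior has a regular lifting if and only if $T$ is polyhedral. A closed semianalytic set has one if and only if it is Clarke regular at $0$ and $T$ is polyhedral with interior.*

## 6. REGULAR CASE WITH EQUALITY CONSTRAINTS

For polynomial $g$ with integer coefficients, the criteria of Theorem 3 and Corollary 1 are first-order sentences over the reals, so they are decidable. Now allow the lifting to contain $C^1$ equations as well as inequalities, and call it regular if MFCQ holds at the origin.

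In this case a homotopy obstruction appears. Homotopy problems were used to prove undecidability of a different question, robust solvability of equations, in [18].

**Theorem 5.** *There is no algorithm that, given polynomials $g_i$ with integer coefficients and $g(0)=0$, decides whether $S$ has a regular lifting with equations allowed. This remains true for systems whose linearized cone equals $T$ and is a three-dimensional subspace.*

*Proof.*

*Step 1: a homotopy problem.* Fix a finitely presented group $\mathcal G$ with unsolvable word problem (Novikov–Boone; see [19, Chapter 12]). Given a word $\omega$, add a generator $s$ and the relator $\omega s\omega^{-1}s^{-1}$. Let $X$ be the two-dimensional complex of this presentation.

Triangulate $X$ so that one triangle lies inside the new 2-cell, and realize $X$ as a subcomplex of the standard simplex in $\mathbb R^k$. Define a linear map $\beta:\mathbb R^k\to\mathbb R^3$ by sending the vertices of that triangle to the three basis vectors, and all other vertices to $(-1,-1,-1)$. It does not vanish on $X$.

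For a map $b:\mathbb S^2\to X$, call the degree of $\beta b/|\beta b|$ the degree of $b$. Up to a fixed sign, it is the coefficient of the new cell in the cellular cycle of $b$. We claim that a map of degree one exists exactly when $\omega=1$ in $\mathcal G$.

If $\omega=1$, the boundary of the new cell is null-homotopic in the rest of $X$, which gives such a map. Conversely, lift $b$ to the covering with group $\mathcal G$ defined by $s\mapsto1$. Let $\alpha\in\mathbb Z[\mathcal G]$ be the coefficient of the new cell in the lifted cycle. The coefficient of the edge $s$ in its boundary is $\alpha(\omega-1)$, so $\alpha\omega=\alpha$. The sum of the coefficients of $\alpha$ is therefore zero if $\omega$ has infinite order, and is divisible by the order of $\omega$ otherwise. Degree one forces $\omega=1$.

*Step 2: the feasible set.* For $e=(b,O)\in X\times SO(3)$ put $\tau(e)=O\beta b/|\beta b|$, and define

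$$S=\{(t\tau(e),\,t^2e)\mid t\ge0,\ e\in X\times SO(3)\}.$$

In the variables $(x,y,Y)\in\mathbb R^3\times\mathbb R^k\times\mathbb R^{3\times3}$, this set is given by

$$y\ge0,\qquad\sum y_i=|x|^2,\qquad\prod_{i\in I}y_i=0\ \text{ if }I\text{ is not a face of }X,$$
$$Y^{\mathrm T}Y=|x|^4\mathrm{Id},\quad\det Y\ge0,\quad\pm Y_{ij}\le|x|^2,\quad x\times Y\beta y=0,\quad\langle x,Y\beta y\rangle\ge0.$$

Write each equation as two inequalities. The system is computable from $\omega$. Its linearized cone and its tangent cone both equal $\mathbb R^3\times\{0\}$.

*Step 3: a regular lifting gives a map of degree one.* Let $K$ be the linearized cone of the lifting. It is convex and projects onto $T$. Using preimages of the six vectors $\pm e_i$, define a continuous map $d:\mathbb S^2\to K$ whose $x$-component at $h$ is $h$.

Add a small multiple of an MFCQ direction to $d$. Multiply by a small $t>0$, and correct by $o(t)$ with the implicit function theorem so that the equations hold. This gives a continuous family of feasible points with $|x(h)/t-h|<1$.

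Their projections define a map $e(h)=(y,Y)/|x|^2$ into $X\times SO(3)$, and $\tau e=x/|x|$ has degree one. Since $\pi_2(SO(3))=0$, the $X$-component of $e$ has degree one.

*Step 4: a map $b$ of degree one gives a regular lifting.* Let $\delta=1/(2k)$, and let $\Omega$ be the open $\delta$-neighborhood of $X$ in the maximum norm. Take a smooth function $\chi$ that vanishes on $(-\infty,\delta]$ and is positive elsewhere. Put

$$\kappa(y)_i=\chi(y_i)\Big/\sum_j\chi(y_j).$$

Then $\kappa$ maps $\Omega$ smoothly into $X$ and preserves every closed face of $X$. Hence $\kappa|_X$ is onto and is homotopic to the identity.

The map $\tilde\tau(y,O)=\tau(\kappa(y),O)$ from $\Omega\times SO(3)$ to $\mathbb S^2$ is $SO(3)$-equivariant, so it is a smooth fiber bundle. Its fibers are circle bundles over $\Omega$ and are therefore connected. The map $h\mapsto\tilde\tau(b(h),\mathrm{Id})$ has degree one. By homotopy lifting and smoothing, the bundle has a smooth section.

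Any point of the bundle can be reached from the section by the flow of a compactly supported vector field tangent to the fibers. Further such flows reach a neighborhood of that point. Finitely many of these neighborhoods cover $X\times SO(3)$. Compose all the corresponding flows, with their times as a parameter $w$, and then apply $\kappa$. We get a smooth map $\Psi(h,w)\in X\times SO(3)$ with $\tau\Psi(h,w)=h$, which is onto already for $w$ in some ball.

Precompose in $w$ with a smooth compactly supported map equal to the identity on that ball. Consider the equations

$$(y,Y)=|x|^2\,\Psi\big(x/|x|,\ w/|x|\big),$$

with right-hand side zero for $x=0$. The right-hand side is $C^1$, with derivative $O(|x|)$, so the system has full rank at the origin. Its solutions project into $S$, and every point of $S$ is attained with $|w|\le C|x|$. It is a regular lifting.

Thus $S$ has a regular lifting with equations if and only if $\omega=1$ in $\mathcal G$. ∎
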